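# A Short Proof of Strong Universal Consistency for Estimates of the Minimum Mean Squared Error

Claude

*Autonomous unpublished manuscript*

**Abstract** Devroye, Ferrario, Györfi and Walk proved that a recursive nearest neighbour estimate of the minimum mean squared error converges almost surely whenever the response has a finite second moment and ties have probability zero. We give a short, self-contained proof, which compares the recursive estimate with the non-recursive one through a reverse martingale. The argument also shows that the non-recursive estimate is strongly consistent without a bounded response and without Cesàro averaging.

## 1 Introduction

Let $(\mathbf X,Y)$ be a random pair in $\mathbf R^d\times\mathbf R$ with $\mathbf E\{Y^2\}<\infty$, and write $m(\mathbf x)=\mathbf E\{Y\mid \mathbf X=\mathbf x\}$. The smallest mean squared error attainable in predicting $Y$ from $\mathbf X$ is

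$$L^*=\mathbf E\{(Y-m(\mathbf X))^2\}=\mathbf E\{Y^2\}-\mathbf E\{m(\mathbf X)^2\}.$$

It is to be estimated from independent copies $Z_i=(\mathbf X_i,Y_i)$, $i\ge1$, of $(\mathbf X,Y)$.

For $n\ge2$ and $i\le n$, let $n[i]$ be the index $j\in\{1,\dots,n\}\setminus\{i\}$ that minimizes the Euclidean distance $\|\mathbf X_i-\mathbf X_j\|$. The hypothesis that ties have probability zero is used only to ensure that all these minimizers are a.s. unique. If there is no unique minimizer, or if $n=1$, any quantity indexed by $n[i]$ is taken to be $0$.

Building on Liitiäinen et al. [9] and Ferrario and Walk [7], Devroye et al. [5] studied the non-recursive estimate

$$\tilde L_n=\frac1n\sum_{i=1}^nY_i^2-\frac1n\sum_{i=1}^nY_iY_{n[i]}$$

and the recursive estimate

$$L_n'=\frac1n\sum_{i=1}^nY_i^2-\frac1n\sum_{i=1}^nY_iY_{i[i]},$$

in which each observation is paired with its nearest predecessor. Their Theorem 14.1 gives $\tilde L_n\to L^*$ a.s. for bounded $Y$, and the same limit for the Cesàro means of $\tilde L_n$ when $\mathbf E\{Y^2\}<\infty$. Their main result, Theorem 14.2, gives $L_n'\to L^*$ a.s. when $\mathbf E\{Y^2\}<\infty$.

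The difficulty with $L_n'$ is that a point can be the nearest predecessor of arbitrarily many later points. The proof in [5], which is the only earlier one known to us, conditions on the past. It then needs moment bounds for the masses of Voronoi cells summed over time, a Tauberian theorem of Landau, the strong $L_2$ consistency of the noiseless nearest neighbour estimate, and reductions from [7] and [8].

Later work has dealt with related non-recursive statistics. Devroye et al. [6] obtained asymptotic normality and concentration. Azadkia and Chatterjee [2] proved a.s. convergence of a rank version, and Deb et al. [4, Theorem 3.1] did so for a kernel version under higher moment conditions.

In this note we condition on the future and on the unordered sample. The conditional mean of the newest term $Y_nY_{n[n]}$ is then exactly $\frac1n\sum_{i\le n}Y_iY_{n[i]}$. In this average each label occurs a bounded number of times, so none of the tools listed for [5] is needed.

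Reversing time in this way is known in learning theory. Vovk [13] used it for on-line confidence prediction. The closest precedent is Aden-Ali et al. [1, Lemma 4.3], who used it to pass from leave-one-out to sequential errors for bounded losses; see also Manole and Ramdas [10]. We combine it with the truncation from Kolmogorov's proof of the strong law of large numbers, applied symmetrically to the whole sample. Only textbook results are used without proof. The rate of convergence in [5] is a separate result and is not treated here.

## 2 Strong Universal Consistency

By a *label* we mean a real random variable $U=h(\mathbf X,Y)$ with $h$ measurable. Put $U_i=h(\mathbf X_i,Y_i)$ and

$$Q_n(U)=\frac1n\sum_{i=1}^nU_iU_{n[i]},\qquad |U|_n^2=\frac1n\sum_{i=1}^nU_i^2,\qquad \|U\|_2^2=\mathbf E\{U^2\}.$$

For square integrable $U$, the strong law of large numbers gives $|U|_n\to\|U\|_2$ a.s. We begin with the non-recursive estimate.

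**Theorem 1.** *Suppose that $\mathbf E\{Y^2\}<\infty$ and that ties have probability zero. Then*

$$\tilde L_n\to L^*\quad a.s.$$

Since convergence implies Cesàro convergence, this contains both parts of Theorem 14.1 of [5].

*Proof.* It suffices to prove

$$Q_n(Y)\to\mathbf E\{m(\mathbf X)^2\}\quad\text{a.s.}\tag{1}$$

The only geometric fact we need is a classical packing bound (cf. Stone [12], Bickel and Breiman [3]), whose proof we include.

**Lemma 1.** *For each $j\le n$, at most $\gamma:=3^d$ indices $i$ satisfy $n[i]=j$. Consequently, for any labels $U$ and $V$,*

$$\Big|\frac1n\sum_{i=1}^nU_iV_{n[i]}\Big|\le\sqrt\gamma\,|U|_n|V|_n.\tag{2}$$

*Proof.* Let $n[i]=n[k]=j$ with $i\ne k$. Then $\|\mathbf X_i-\mathbf X_k\|$ exceeds both $\|\mathbf X_i-\mathbf X_j\|$ and $\|\mathbf X_k-\mathbf X_j\|$. Hence $\mathbf X_i-\mathbf X_j$ and $\mathbf X_k-\mathbf X_j$ are nonzero and form an angle greater than $\pi/3$, so the corresponding unit vectors are more than $1$ apart. The balls of radius $1/2$ around these unit vectors are disjoint and lie in a ball of radius $3/2$. Comparing volumes, there are at most $3^d$ of them. Thus $\sum_iV_{n[i]}^2\le\gamma\sum_jV_j^2$, and the Cauchy–Schwarz inequality gives (2). □

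First let $U$ be a label with $|U|\le B$ and $\mathbf E\{U\mid\mathbf X\}=g(\mathbf X)$, where $g$ is bounded and continuous. Almost surely $\mathbf X_1$ lies in the support of the law of $\mathbf X$, so $\mathbf X_{n[1]}\to\mathbf X_1$ a.s. Given $\mathbf X_1,\dots,\mathbf X_n$, the $U_i$ are independent with means $g(\mathbf X_i)$. By symmetry and dominated convergence,

$$\mathbf E\{Q_n(U)\}=\mathbf E\{g(\mathbf X_1)g(\mathbf X_{n[1]})\}\to\mathbf E\{g(\mathbf X)^2\}.$$

For the fluctuations we use the method of bounded differences (McDiarmid [11]; cf. [2, 4]). Let $Q_n^{(j)}(U)$ be the value of $Q_n(U)$ after $Z_j$ is replaced by an independent copy. Almost surely, a term with $i\ne j$ can change only if $n[i]=j$ before or after the replacement. By Lemma 1,

$$|Q_n(U)-Q_n^{(j)}(U)|\le c/n\quad\text{a.s.},\qquad c:=2B^2(1+2\gamma).$$

So $Q_n(U)-\mathbf E\{Q_n(U)\}$ is the sum of the $n$ martingale differences $\mathbf E\{Q_n(U)-Q_n^{(j)}(U)\mid Z_1,\dots,Z_j\}$, each a.s. bounded by $c/n$. The Azuma–Hoeffding inequality gives

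$$\mathbf P\{|Q_n(U)-\mathbf E\{Q_n(U)\}|>t\}\le2e^{-nt^2/(2c^2)},\qquad t>0.$$

By the Borel–Cantelli lemma,

$$Q_n(U)\to\mathbf E\{g(\mathbf X)^2\}\quad\text{a.s.}\tag{3}$$

We pass to $Y$ by a density argument in the manner of Stone [12]. Given $\varepsilon>0$, choose a bounded label $V$ with $\|Y-V\|_2\le\varepsilon/2$. Then choose a bounded continuous $g$ with $\|g(\mathbf X)-\mathbf E\{V\mid\mathbf X\}\|_2\le\varepsilon/2$. The label

$$U=V-\mathbf E\{V\mid\mathbf X\}+g(\mathbf X)$$

is bounded and has regression function $g$, so (3) applies to it. Moreover $\|Y-U\|_2\le\varepsilon$, and Jensen's inequality gives $\|m(\mathbf X)-g(\mathbf X)\|_2\le\varepsilon$ and $\|m(\mathbf X)\|_2\le\|Y\|_2$. Hence

$$|\mathbf E\{m(\mathbf X)^2\}-\mathbf E\{g(\mathbf X)^2\}|\le\varepsilon(2\|Y\|_2+\varepsilon).$$

Applying (2) to the pairs $(Y-U,\,Y)$ and $(U,\,Y-U)$, we get

$$|Q_n(Y)-Q_n(U)|\le\sqrt\gamma\,|Y-U|_n\,(|Y|_n+|U|_n).$$

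Together with (3) and the strong law, these two bounds yield

$$\limsup_{n\to\infty}|Q_n(Y)-\mathbf E\{m(\mathbf X)^2\}|\le(1+\sqrt\gamma)\,\varepsilon\,(2\|Y\|_2+\varepsilon)\quad\text{a.s.}$$

Letting $\varepsilon\to0$ along a sequence proves (1). □

We now turn to the recursive estimate. The following is Theorem 14.2 of [5].

**Theorem 2.** *Suppose that $\mathbf E\{Y^2\}<\infty$ and that ties have probability zero. Then*

$$L_n'\to L^*\quad a.s.$$

*Proof.* Write $\xi_n=Y_nY_{n[n]}$, so that $\xi_1=0$. By (1), the Cesàro means of $Q_n(Y)$ tend to $\mathbf E\{m(\mathbf X)^2\}$ a.s. It therefore suffices to prove

$$\frac1n\sum_{k=2}^n\big(\xi_k-Q_k(Y)\big)\to0\quad\text{a.s.}\tag{4}$$

For $n\ge2$, with $\mathbf I$ denoting the indicator, set

$$A_n=\Big\{\max_{i\le n}Y_i^2\le n\Big\},\qquad \Delta_n=\big(\xi_n-Q_n(Y)\big)\mathbf I_{A_n}.$$

The strong law implies $Y_n^2/n\to0$ a.s., and hence $\max_{i\le n}Y_i^2/n\to0$ a.s. Thus, almost surely, $A_n$ occurs for all large $n$. By Kronecker's lemma, (4) follows once we show that

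$$\sum_{n=2}^\infty\frac{\Delta_n}{n}\quad\text{converges a.s.}\tag{5}$$

Let $\mathcal G_n$ be the σ-algebra of events $\{(Z_1,Z_2,\dots)\in C\}$, where $C$ is a Borel set invariant under permutations of the first $n$ coordinates. Then $\mathcal G_1\supset\mathcal G_2\supset\cdots$. Both $A_n$ and $Q_n(Y)$ are $\mathcal G_n$-measurable. The variable $\xi_n$ does not depend on the order of $Z_1,\dots,Z_{n-1}$, so it is $\mathcal G_{n-1}$-measurable.

For $i\le n$, interchanging $Z_i$ and $Z_n$ preserves the law of the sequence, fixes every event of $\mathcal G_n$, and turns $\xi_n$ into $Y_iY_{n[i]}$. Averaging over $i$ gives

$$\mathbf E\{\xi_n\mathbf I_{A_n}\mid\mathcal G_n\}=Q_n(Y)\mathbf I_{A_n},\qquad \mathbf E\{\xi_n^2\mathbf I_{A_n}\mid\mathcal G_n\}=Q_n(Y^2)\mathbf I_{A_n}.\tag{6}$$

So the $\Delta_n$ are reverse martingale differences: $\Delta_n$ is $\mathcal G_{n-1}$-measurable and $\mathbf E\{\Delta_n\mid\mathcal G_n\}=0$.

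Subtracting a conditional mean does not increase the second moment. Hence (6), and (2) with $U=V=Y^2$, give

$$\mathbf E\{\Delta_n^2\}\le\mathbf E\{Q_n(Y^2)\mathbf I_{A_n}\}\le\frac{\sqrt\gamma}{n}\sum_{i=1}^n\mathbf E\{Y_i^4\mathbf I_{A_n}\}\le\sqrt\gamma\,\mathbf E\{Y^4\mathbf I_{\{Y^2\le n\}}\}.$$

Since $\sum_{n\ge s}n^{-2}\le2/s$ for every $s>0$,

$$\sum_{n=2}^\infty\frac{\mathbf E\{\Delta_n^2\}}{n^2}\le2\sqrt\gamma\,\mathbf E\{Y^2\}<\infty.\tag{7}$$

Now (5) follows by the usual maximal inequality, read backwards. Fix integers $1\le a<b$, and put $M_r=\sum_{k=r+1}^b\Delta_k/k$ for $a\le r\le b$. Then $M_b,M_{b-1},\dots,M_a$ is a martingale with respect to $\mathcal G_b\subset\mathcal G_{b-1}\subset\dots\subset\mathcal G_a$, and $\sum_{k=a+1}^r\Delta_k/k=M_a-M_r$. For $t>0$, Doob's inequality and the orthogonality of martingale differences give

$$\mathbf P\Big\{\max_{a<r\le b}\Big|\sum_{k=a+1}^r\frac{\Delta_k}{k}\Big|>2t\Big\}\le\mathbf P\Big\{\max_{a\le r\le b}|M_r|>t\Big\}\le\frac{\mathbf E\{M_a^2\}}{t^2}\le\frac1{t^2}\sum_{k>a}\frac{\mathbf E\{\Delta_k^2\}}{k^2}.$$

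Let $b\to\infty$ and then $a\to\infty$. By (7), the right-hand side tends to $0$ for every $t>0$, so the partial sums in (5) are a.s. a Cauchy sequence. This proves (5) and the theorem. □
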